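\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\ARS}{\mathcal A_{\rm RS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}

\title{Where replica symmetry is exact in neural networks\\ that learn from examples and dream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phase diagram of the Learning and Dreaming network, a Hopfield model trained on noisy examples and then allowed to sleep, was derived under the assumption of replica symmetry. We remove this assumption and determine exactly when the resulting formula is true. At every temperature, load, sleeping time and dataset size, a solution of the self-consistent equations gives the true pressure of the configurations it describes if and only if an explicit function of one variable is nonnegative. For large datasets we show that this criterion is precisely the de Almeida--Thouless condition, for every sleeping time, provided that the load $\alpha$ and the magnetization $m$ satisfy an explicit inequality $\alpha\le\alpha_*(m)$. Here $1-\alpha_*(m)\sim4(1-m)\log^2(1-m)$, and this order is optimal. Finally, at every load below one, replica symmetry survives down to zero temperature if and only if the data are noiseless and the sleep is infinite.
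\end{abstract}

\section{Introduction}

Statistical mechanics can tell in advance how many examples, and of which quality, a neural network needs in order to learn. Such predictions are usually computed under replica symmetry (RS), so they are only as reliable as this ansatz is. A case in point is the Learning and Dreaming (LaD) model of Aquaro, Alemanno, Kanter, Durante, Agliari and Barra \cite{LaD}. It builds the dreaming kernel of \cite{FAB,ABF} from $M$ noisy examples of each archetype. As the sleeping time $t$ grows from $0$ to $\infty$, the couplings move from Hebb's rule to the projection rule of Kanter and Sompolinsky \cite{KS}. The main theorem of \cite{LaD} computes the pressure under three simplifications: the order parameters self-average, $M\gg1$, and the non-retrieved patterns are Gaussian. The question behind this paper is for which values of the control parameters that formula is actually true.

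Much is known about neighbouring models. For the Hopfield model, RS was proved at high temperature and at small load \cite{Tal}, and a Parisi-type formula is now available at all temperatures \cite{Hop}. These results concern $t=0$. For orthogonally invariant couplings, RS is known at high temperature \cite{FW,FMWW} and a variational formula at all temperatures \cite{OA1}. This covers dreaming with Gaussian patterns, but not the retrieval of a binary archetype that sits inside the kernel. The expected boundary of RS is the de Almeida--Thouless (AT) line \cite{AT}; for neural networks see the physics analyses in \cite{DT,AAAB}. It is exact for the Sherrington--Kirkpatrick model \cite{Ton,Lop}, but not for all mixed $p$-spin models \cite{MS}. We know of no unconditional proof of the RS formula, or of its failure, for a retrieval state with $t>0$ and positive load.

We prove three results, for the network with its true binary examples. Theorem~\ref{T1} is a necessary and sufficient condition for the RS formula, valid for all parameters. Theorem~\ref{T2} identifies this condition with the AT condition on an explicit set of retrieval states, uniformly in temperature, sleeping time and noise. It also shows that the AT condition can be insufficient near saturation. Theorem~\ref{T3} confirms, at the level of the pressure, the expectation stated at the end of \cite{LaD} that noisy data break RS even after infinite sleep.

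Section~\ref{S2} contains the definitions and the results, and Section~\ref{S3} the conclusions. Appendix~\ref{AA} reduces the network to a spherical perceptron, Appendix~\ref{AB} bounds the pressure of the latter, and Appendices~\ref{AC}--\ref{AE} prove the theorems. Borrowed ideas are credited where they are used.

\section{The LaD model without the replica symmetric assumption}\label{S2}

\subsection{The LaD neural network: definitions}

The archetypes $\xi^1,\dots,\xi^K$ are independent and uniform in $\{\pm1\}^N$, with $K/N\to\alpha>0$. Each has $M$ examples $\eta^{\nu,a}\in\{\pm1\}^N$, whose entries agree with those of $\xi^\nu$ independently with probability $(1+r)/2$, where $r\in(0,1]$. Put $\rho=(1-r^2)/(Mr^2)$ and
\[
X_{i\nu}=\frac1{Mr\sqrt{1+\rho}}\sum_{a=1}^M\eta_i^{\nu,a},\qquad b_i=\xi^1_iX_{i1}.
\]
The entries of $X$ are i.i.d., symmetric, of variance one, and subgaussian uniformly in $M,r$.

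\begin{defn}
Let $\beta>0$, $t\in[0,\infty]$ and $\theta=t/(1+t)\in[0,1]$. If $t=\infty$ we require $\alpha<1$. The kernel, the partition function of a set $\cS$ of configurations, and the pressure are
\[
\cK=\Big(1-\theta+\theta\frac{X^\top X}N\Big)^{-1},\quad
Z(\cS)=\sum_{\sigma\in\cS}e^{\frac\beta{2N}\sigma\cdot X\cK X^\top\sigma},\quad
\cA_N=\frac1N\E\log Z(\{\pm1\}^N),
\]
with a pseudo-inverse if needed. We consider two regimes.
\begin{itemize}
\item[(F)] Finite dataset: $M,r$ are fixed, and $b$ has the law of $b_1$.
\item[(L)] Large dataset, as in \cite{LaD}: $M\to\infty$ with $N$, at any speed, and $\rho$ tends to a finite limit, still called $\rho$. Then $b_1$ converges in law to $b=(1+\sqrt\rho\,g')/\sqrt{1+\rho}$. This includes $r=1$.
\end{itemize}
The symbols $g,g',g_0,\dots$ denote independent standard Gaussians.
\end{defn}

\begin{lemma}\label{HS}
Let $u(\sigma,x)=\beta\sigma x-\beta\theta x^2/2$. If $\cK$ is invertible, then
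\[
e^{\frac\beta{2N}\sigma\cdot X\cK X^\top\sigma}
=\frac{(\beta N/2\pi)^{K/2}}{\sqrt{\det\cK}}\int_{\mathbb R^K}
e^{\sum_iu(\sigma_i,(Xz)_i)-N\beta(1-\theta)|z|^2/2}\,dz .
\]
\end{lemma}
\begin{proof}
The integrand is Gaussian, with mean $\tilde m(\sigma)=\cK X^\top\sigma/N$ and covariance $\cK/(\beta N)$.
\end{proof}

The order parameters are the condensed component $y$ of $z$, the overlap $q\ge0$ of the other components, and their thermal variance $v>0$. To a triple $(y,q,v)$ we attach
\begin{gather*}
D=1+\beta\theta v,\quad c=\beta/D,\quad \kappa=\theta c+\beta(1-\theta),\quad
A=c^2v,\quad d=\theta cv=1-1/D,\quad T=\kappa v,\\
\omega=yb+\sqrt q\,g,\quad h=cy,\quad s=c\sqrt q,\quad H=c\omega=hb+sg,\quad S=\sech^2H,\\
m=\E\tanh H,\qquad \mu=\E\,b\tanh H,\qquad \chi=\E S,\\
\psi_v(x)=\log\E\sum_{\sigma=\pm1}e^{u(\sigma,x+\sqrt vg)}
=\log2\cosh(cx)-\frac{\theta cx^2}2+\frac{\beta^2v}{2D}-\frac12\log D .
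\end{gather*}
Thus $m$ is the magnetization of the archetype and $\mu$ that of its examples. We write $\psi$ for $\psi_v$.

\begin{defn}
Let $\mathfrak d=\frac\alpha2\int\log(1-\theta+\theta x)\,{\rm MP}_\alpha(dx)$, where ${\rm MP}_\alpha$ is the Marchenko--Pastur limit of the spectrum of $X^\top X/N$. The RS functional and the RS pressure are
\begin{gather*}
\cP(y,q,v)=\E\psi_v(\omega)-\frac{\beta(1-\theta)}2(y^2+q+v)+\frac\alpha2\Big(1+\frac qv+\log\frac{\beta v}\alpha\Big)+\mathfrak d,\\
\ARS=\max_{y\in\mathbb R,\,Q>0}\ \min_{0\le q<Q}\cP(y,q,Q-q).
\end{gather*}
A triple realizing this max--min is \emph{optimal}. A \emph{solution} is a stationary point of $\cP$.
\end{defn}

Gaussian integration by parts gives $\partial_y\cP=c\mu-\kappa y$, $2v\,\partial_q\cP=\alpha+A\chi-T$ and
\begin{equation}\label{dq}
2(\partial_q-\partial_v)\cP=\alpha q/v^2-\E\psi'(\omega)^2 .
\end{equation}
Solutions are therefore characterized by the self-consistent equations
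\begin{gather}
Th=A\mu,\qquad T=\alpha+A\chi,\label{sc1}\\
\alpha q=v^2\,\E\psi'(\omega)^2=(cv)^2\,\E(\tanh H-\theta\omega)^2.\label{sc2}
\end{gather}

\begin{rem}
In Theorem 1 of \cite{LaD}, put $\bar D=D$, $\alpha\bar p=\beta q$, $\bar\mu=\kappa y/(c\sqrt{1+\rho})$, and extremize over $\bar q,\bar Q$. The result is $\cP$ in regime (L), up to two corrections. The constant $\mathfrak d$, which comes from $\det\cK$, is absent there. Moreover, the term containing $\rho$ under the square root must be multiplied by $\bar D^2$. The extra factor $\bar D^{-2}$ appears in Appendix E of \cite{LaD}, when two Gaussians are merged.
\end{rem}

The phase diagrams of \cite{LaD} include metastable retrieval states, which $\cA_N$ does not see. We therefore also test each solution against the configurations that it describes.

\begin{defn}
Let $\mathcal F$ consist of the functions $1$ and $b$ and, in regime (F), the indicators of the possible values of $b$. Given a triple, let $\cS_\eps$ be the set of $\sigma$ such that
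\[
\Big|\frac1N\sum_iF(b_i)\xi_i^1\sigma_i-\E F(b)\tanh H\Big|\le\eps\quad\text{for all }F\in\mathcal F.
\]
Let $\Sigma_\eps=\{\sigma\in\cS_\eps:\max_{\nu\ge2}|\tilde m_\nu(\sigma)|\le\eps\}$ be the part of $\cS_\eps$ where no other archetype is condensed. A solution is \emph{exact} if, for each $\delta>0$ and all small $\eps$, we have $|N^{-1}\log Z(\Sigma_\eps)-\cP|\le\delta$ with probability tending to one (w.h.p.).
\end{defn}

\subsection{The LaD neural network: the domain of the replica symmetric formula}

For $\ell\ge0$ and $0\le\lambda<1$ define
\begin{gather*}
\chi(\ell)=e^{-\ell/2}\,\E\big[\sech H\,\sech(H+\sqrt\ell g_0)\big],\qquad\text{so that }\chi(0)=\chi,\\
\cR(\lambda)=\int_0^{A\lambda/(1-d\lambda)}\chi(\ell)\,{\rm d}\ell-A\chi\lambda+d\lambda+\log(1-d\lambda)-\alpha\big(\lambda+\log(1-\lambda)\big).
\end{gather*}
We write $\cR\ge0$ if this function is nonnegative on $[0,1)$.

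\begin{thm}\label{T1}
(a) In either regime, a solution is exact if and only if $\cR\ge0$. If it is not exact, there is $\delta>0$ such that $N^{-1}\log Z(\Sigma_\eps)\le\cP-\delta$ w.h.p., for all small $\eps$.

(b) In regime (L), if some optimal triple has $\cR\ge0$, then this triple is a solution and $\cA_N\to\ARS$. Otherwise $\limsup\cA_N<\ARS$.
\end{thm}
\begin{proof}
See Appendix~\ref{AC}.
\end{proof}

\subsection{The LaD neural network: the de Almeida--Thouless line}

We have $\cR(0)=\cR'(0)=0$ and $\cR''(0)=\alpha-\E(AS-d)^2$. Hence exactness always requires
\begin{equation}\label{AT}
\E(A\sech^2H-d)^2\le\alpha.\tag{AT}
\end{equation}
For $m=\erf(x/\sqrt2)\in(0,1)$ put
\[
w_*=\frac{1+x^2}{1+\sqrt{\pi/2}\,mxe^{x^2/2}},\quad
k_*=\frac{1-2\log(1-m)}m,\quad
\alpha_*(m)=\frac{(1-w_*)^2}{(1-2w_*)_++w_*k_*}.
\]
The function $\alpha_*$ is positive and continuous, and $1-\alpha_*(m)\sim4(1-m)\log^2(1-m)$ as $m\to1$. For instance $\alpha_*(0.95)>0.2$, $\alpha_*(0.99)>0.48$ and $\alpha_*(0.999)>0.83$. The experiments of \cite{LaD} use the load $0.2$ and the recall threshold $0.95$.

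\begin{thm}\label{T2}
Consider regime (L).

(a) For all $\beta>0$, $t\in[0,\infty]$ and $\rho\ge0$, a solution with $m>0$ and $\alpha\le\alpha_*(m)$ is exact if and only if it satisfies \eqref{AT}.

(b) For $t=\infty$ there is a sequence of parameters and solutions with $m\to1$ and $1-\alpha\asymp(1-m)\log^2(1-m)$ that satisfy \eqref{AT} strictly and are not exact.
\end{thm}

At small load the hypothesis on $m$ holds automatically at equilibrium.

\begin{cor}\label{C1}
In regime (L), fix $\rho>0$ and $\beta_0>1$. There are $\alpha_0,C>0$ such that, for all $\alpha\le\alpha_0$, $\beta\ge\beta_0$ and $t\in[0,\infty]$, we have $\cA_N\to\ARS$ if and only if some optimal triple satisfies \eqref{AT}. This is the case for $\beta\le1/(C\alpha)$, and it is not the case for $\beta\ge C/\alpha$.
\end{cor}
\begin{proof}
Theorem~\ref{T2} is proved in Appendix~\ref{AD} and the corollary in Appendix~\ref{AE}.
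\end{proof}

\subsection{The LaD neural network: low temperature}

Call the data \emph{noiseless} if $|b|=1$ almost surely. In regime (L) this means $\rho=0$.

\begin{thm}\label{T3}
Fix $\alpha\in(0,1)$, the sleeping time and the law of $b$. For all sufficiently large $\beta$ the following hold.

(a) If $t<\infty$ or the data are not noiseless, then no solution is exact. In regime (L), moreover, $\limsup\cA_N<\ARS$.

(b) If $t=\infty$ and the data are noiseless, then $\cA_N\to\ARS=\max_{y,v}\cP(y,0,v)$, and the maximum is attained at a solution with $y>0$ and $\cR\ge0$.
\end{thm}
\begin{proof}
See Appendix~\ref{AE}.
\end{proof}

\section{Conclusions}\label{S3}

\begin{itemize}
\item On the model: the retrieval solutions of \cite{LaD} with $\alpha\le\alpha_*(m)$, once corrected as in Remark 1, are exact on one side of the AT line and strictly overestimate the pressure on the other. With noisy data and small load, the change occurs at a temperature of order $\alpha$, however long the network sleeps.
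\item On the method: the AT condition is only the second-order part of $\cR\ge0$. Near saturation it can certify a wrong solution, so one should check all of $\cR$.
\item On what is left: for finite datasets, or for $\alpha>\alpha_*(m)$, Theorem~\ref{T1} decides exactness, but we have not determined where it reduces to \eqref{AT}. We have not described the broken phase.
\end{itemize}

\appendix

\section{From the network to a spherical perceptron}\label{AA}

Below, $C$ is a constant independent of $N$, and limits of random quantities are in probability. By a gauge transformation we take $\xi^1=(1,\dots,1)$. W.h.p.\ $\|X\|\le C\sqrt N$, the spectrum of $\cK$ lies in $[1/C,C]$ (use \cite{RV} when $\theta=1$), and $\det\cK^{-1/2}=e^{N\mathfrak d+o(N)}$. On this event the exponent in Lemma~\ref{HS} is $CN$-Lipschitz in $z$ on bounded sets.

Call a continuous function $U(\tau,a,x)$, with $a$ in a compact set, \emph{admissible} if
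\[
-C(1+|\tau|^2+x^2)\le U\le C(1+|\tau|+|x|).
\]

\begin{lemma}\label{row}
Let $\tau$ be subgaussian, of fixed dimension. Let $Y\in\mathbb R^K$ be independent of $\tau$, with independent centred subgaussian entries of variance one. Let $G$ be a probability measure on pairs $(a,z)$ with $|z|\le R$, which may depend on $\tau$, and put $L=\log\int e^{U(\tau,a,Y\cdot z)}dG$. The following hold uniformly in $G$, in $K$, and in laws with bounded subgaussian norms.
\begin{itemize}
\item[(i)] All moments of $L$ are bounded.
\item[(ii)] $U$ can be replaced by a smooth compactly supported function with an arbitrarily small change of $L$ in $L^1$.
\item[(iii)] If $|z|_\infty\le\eps$ under $G$, then replacing $Y$ by a standard Gaussian vector changes $\E[L|\tau]$ by $o_\eps(1)$ in $L^1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\int U\,dG\le L\le e^L$. For (ii), cut off and mollify $U$, keeping the growth bounds. The subgaussian tails make $\E|e^L-e^{L'}|$ uniformly small. Now $|L-L'|\le e^B|e^L-e^{L'}|$ when $L,L'\ge-B$, and by (i) the complementary event contributes $O(1/B)$. For (iii), take $U$ as in (ii) and approximate the logarithm by a polynomial. It remains to compare expectations of smooth functions of finitely many variables $Y\cdot z^j$. Lindeberg's replacement bounds the error by $C\sum_{j,\nu}|z_\nu^j|^3\le C\eps$.
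\end{proof}

Inserting one row of $X$ in the integral of Lemma~\ref{HS}, restricted to $|z|\le R$, multiplies it by a factor $e^L$. Hence (ii) and (iii) can be applied row by row, at the stated cost per neuron. By (i) and Burkholder's inequality, the logarithm of the integral deviates from its mean by $\delta N$ with probability $O(N^{-p})$, for every $p$. When $\sigma$ is restricted to $\cS_\eps$, the mean is taken conditionally on $(b_i)$.

Define
\[
I(\cS,B)=e^{N\mathfrak d}\Big(\frac{\beta N}{2\pi}\Big)^{K/2}\sum_{\sigma\in\cS}\int_Be^{\sum_iu(\sigma_i,(Xz)_i)-N\beta(1-\theta)|z|^2/2}dz .
\]
Let $I^g$ be the same quantity with the columns $2,\dots,K$ replaced by a standard Gaussian matrix $X'$. Let $B_R=\{|z|\le R\}$ and $B_{R,\eps}=B_R\cap\{\max_{\nu\ge2}|z_\nu|\le\eps\}$.

\begin{lemma}\label{univ}
For $R$ large, w.h.p.\ $\ -o(1)\le N^{-1}\log\big(Z(\Sigma_\eps)/I^g(\cS_\eps,B_R)\big)\le o_\eps(1)$.
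\end{lemma}
\begin{proof}
Given $\sigma\in\Sigma_\eps$, the Gaussian vector of Lemma~\ref{HS} lies in $B_{R,2\eps}$ with probability at least $1/2$. So $Z(\Sigma_\eps)\le e^{o(N)}I(\cS_\eps,B_{R,2\eps})$, and Lemma~\ref{row} gives the upper bound.

For the lower bound take $\eps'\ll\eps^2$. By rotation invariance, the direction of $(z_\nu)_{\nu\ge2}$ is uniform under the averaged Gibbs measure of $I^g(\cS_\eps,B_R)$. So we may restrict to $B_{R,\eps'}$ and then pass to $I(\cS_\eps,B_{R,\eps'})$, at a cost $o_{\eps'}(1)$. It remains to see that $\Sigma_\eps$ carries most of this last integral.

By the Schur complement formula, $\tilde m_\nu=\cK_{\nu\nu}X_\nu\cdot P_\nu\sigma/N$, where $0\le P_\nu\le1$ does not depend on the column $X_\nu$. Deleting this column from the exponent changes Gibbs probabilities by a factor at most $e^{C\eps'N}$. After the deletion, the event $|X_\nu\cdot P_\nu\sigma|>\eps N/C$ has mean Gibbs probability at most $2e^{-\eps^2N/C}$. Markov's inequality and a union bound over $\nu$ conclude the proof.
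\end{proof}

In regime (L) we couple the $b_i$ with i.i.d.\ copies of $b$ at Euclidean distance $o(\sqrt N)$. This changes the exponent by $o(N)$ and $\eps$ by $o(1)$. So from now on the $b_i$ in $I^g$ have the law of $b$.

Finally write $z=(y,\sqrt Q\,n)$, with $n$ on the unit sphere, and let $dn$ be the uniform probability measure. The factors of $I^g$ other than $e^{\sum_iu}$ become $e^{N\mathcal E(y,Q)+o(N)}dy\,dQ\,dn$, where
\[
\mathcal E(y,Q)=\mathfrak d+\frac\alpha2\Big(1+\log\frac{\beta Q}\alpha\Big)-\frac{\beta(1-\theta)}2(y^2+Q).
\]
Small values of $Q$ are negligible. By the Lipschitz property and a finite covering, it suffices to prove upper bounds for each fixed $(y,Q)$.

\section{A one-step bound for perceptrons with random potentials}\label{AB}

\begin{prop}\label{RSB}
Let $U(\tau,x)$ be admissible. Let the $\tau_i$ be i.i.d.\ and subgaussian, and let the $Y_i$ be independent standard Gaussian vectors of dimension $K\sim\alpha N$. Take $0\le q_0\le q_1<Q$ and $\zeta\in(0,1)$, and put $\Delta=Q-q_1+\zeta(q_1-q_0)$. Then $\limsup N^{-1}\log\int\exp\sum_{i\le N}U(\tau_i,\sqrt QY_i\cdot n)\,dn$ is at most
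\begin{align*}
\mathcal B={}&\frac1\zeta\E\log\E_{g_1}\Big(\E_{g_2}e^{U(\tau,\sqrt{q_0}g_0+\sqrt{q_1-q_0}g_1+\sqrt{Q-q_1}g_2)}\Big)^\zeta\\
&+\frac\alpha2\Big(\frac{q_0}\Delta+\frac1\zeta\log\frac\Delta{Q-q_1}+\log\frac{Q-q_1}Q\Big).
\end{align*}
\end{prop}

For a bounded potential common to all rows, this is contained in \cite{OA2}. We need potentials that depend on the row, so we give the argument. It is Mourrat's contact-point method \cite{Mou}, as adapted to perceptrons in \cite{OA2}.

\begin{proof}
Rescale to $Q=1$. By Lemma~\ref{row} it suffices to bound the expectation for smooth compactly supported $U$.

\emph{Step 1: the value of one row.} Let $p:[0,1)\to[0,1]$ be a nondecreasing step function, equal to $p_j$ on $[\zeta_j,\zeta_{j+1})$, where $0=\zeta_0<\dots<\zeta_{k+1}=1$. Put $p_{k+1}=1$, $\Phi_{k+1}=U(\tau,\cdot)$ and
\[
\Phi_{j-1}(x)=\zeta_j^{-1}\log\E_ge^{\zeta_j\Phi_j(x+\sqrt{p_j-p_{j-1}}g)},\qquad V(p)=\E\Phi_0(\sqrt{p_0}g).
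\]
Differentiation gives $\partial V/\partial p_j=-\frac12(\zeta_{j+1}-\zeta_j)\E\Phi_j'(x_j)^2$, where $(x_j)$ is the Gaussian walk tilted by the factors $e^{\zeta_j(\Phi_j(x_j)-\Phi_{j-1}(x_{j-1}))}$. Since $\Phi_j'(x_j)$ is a bounded martingale, its second moment increases with $j$. So $V$ extends continuously in $L^1$ to all nondecreasing paths, and
\begin{equation}\label{order}
\int_x^1(p-p')\ge0\ \text{ for all }x\quad\Longrightarrow\quad V(p)\le V(p').
\end{equation}
Let $p^\circ$ equal $q_0$ on $[0,\zeta)$ and $q_1$ on $[\zeta,1)$. Then $V(p^\circ)$ is the first term of $\mathcal B$, and $\int_0^1p^\circ=1-\Delta$.

We use the following consequence of ultrametricity (\cite[Ch.~2--3]{Pan}; see also \cite[Sec.~2--3]{OA2}). Suppose that the overlaps $R_{jl}=n^j\cdot n^l$ of random measures $\langle\cdot\rangle$ on unit spheres converge in law to an array satisfying the Ghirlanda--Guerra identities. Then $R_{12}\ge0$ in the limit, and the off-diagonal array is that of the Ruelle cascade with the same law of $R_{12}$. Consequently, for a fresh row, $\E\log\langle e^{U(\tau,Y\cdot n)}\rangle\to V(p)$, where $p$ is the quantile function of $R_{12}$. We apply this for each $\tau$ and then average.

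\emph{Step 2: the contact point.} Let $(w_\gamma)$ be Poisson--Dirichlet weights of parameter $\zeta$. Let $Y',Y'_\gamma$ be standard Gaussian vectors, and let $\mathsf g_j$ be Gaussian fields with covariance $(n\cdot n')^j$, all independent. Put $F(\lambda,a_0,a_1,e)=N^{-1}\E\log\sum_\gamma w_\gamma\int e^{\mathsf H}dn$, where
\[
\mathsf H=\sum_{i\le{\rm Poi}(\lambda N)}U(\tau_i,Y_i\cdot n)+\sqrt N(\sqrt{a_0}Y'+\sqrt{a_1}Y'_\gamma)\cdot n-\frac{N(a_0+a_1)}2+N^{2/5}\sum_{j\le N}2^{-j}e_j\mathsf g_j(n).
\]
The last term changes $F$ by $O(N^{-1/5})$, and $|\partial_{e_j}F|\le4^{1-j}N^{-1/5}$ on $[0,2]^N$.

For i.i.d.\ positive $Z_\gamma$, the variable $\log\sum w_\gamma Z_\gamma$ has mean $\zeta^{-1}\log\E Z_1^\zeta$ and variance at most $C_\zeta$ \cite[Ch.~2]{Pan}. Together with the Efron--Stein and Poincar\'e inequalities, this shows that the logarithm in $F$ has variance $O(N)$ for bounded $a_0,a_1$. It also gives
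\[
F\le C(1+\sqrt{a_0}+\sqrt{a_1})-a_0/2-(1-\zeta)a_1/2.
\]
Fix $\delta>0$. Since $q_1<1$, the function
\begin{equation}\label{contact}
F+\frac{a_0}2(1-\Delta)+\frac{a_1}2(1-\zeta)q_1-\lambda\big(V(p^\circ)+\delta\big)-\sum_j2^{-j}(e_j-1)^2
\end{equation}
attains its maximum on $[0,1]\times[0,\infty)^2\times[0,2]^N$, with $a_0,a_1$ bounded in $N$ and $e_j\to1$.

At this point let $f(x)$ be the random logarithm with $e_j$ shifted by $x$. It is convex, and maximality gives $\E f(x)-\E f(0)-x\E f'(0)\le Nx^2$ for $|x|\le1/2$. Hence $\E f''(0)\le2N$ and $\E|f'(0)-\E f'(0)|\le C(Nx+\sqrt N/x)$. Taking $x=N^{-1/4}$ we get $\E\langle|\mathsf g_j-\E\langle\mathsf g_j\rangle|\rangle=o(N^{2/5})$ for each $j$. Gaussian integration by parts then yields the Ghirlanda--Guerra identities in the limit.

Suppose that $\lambda>0$ at the maximum along a subsequence, and extract a further one along which the overlaps converge. The one-sided derivatives of \eqref{contact} in $\lambda,a_0,a_1$ give
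\[
\E\log\langle e^{U(\tau,Y\cdot n)}\rangle\ge V(p^\circ)+\delta,\quad
\E\langle R_{12}\rangle\ge1-\Delta,\quad
\E\langle R_{12}1_{\gamma^1=\gamma^2}\rangle\ge(1-\zeta)q_1 .
\]
The event $\gamma^1=\gamma^2$ has mean probability $1-\zeta$. So $\int_x^1p\ge\int_x^1p^\circ$ at $x=0,\zeta,1$. The left side is concave in $x$ and the right side is affine between these points, so the inequality holds for all $x$. By \eqref{order}, $V(p)\le V(p^\circ)$, which contradicts $V(p)\ge V(p^\circ)+\delta$. Hence $\lambda=0$ at the maximum for large $N$.

\emph{Step 3: the value at $\lambda=0$.} The spherical average of $e^{x\cdot n}$ increases with $|x|$. Restricting a Gaussian integral to a thin shell therefore gives
\[
\frac2N\log\int e^{\sqrt Nx\cdot n}dn\le\frac{|x|^2}{BN}+B-\alpha-\alpha\log\frac B\alpha+o(1),
\]
uniformly in $x$ and locally uniformly in $B>0$. Choose $B=\zeta a_1+\alpha/\Delta$ and integrate over $Y'_\gamma$ and $Y'$. The terms in $a_0$ cancel, and twice \eqref{contact} is at most
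\[
\frac{1-\zeta}\zeta\Big(\alpha\log\frac B\alpha-(1-q_1)\Big(B-\frac\alpha\Delta\Big)\Big)+\frac\alpha\zeta\log\Delta+\frac\alpha\Delta-\alpha+o(1).
\]
This is largest at $B=\alpha/(1-q_1)$, where it equals twice the second term of $\mathcal B$. Compare with the value of \eqref{contact} at $\lambda=1$, $a_0=a_1=0$, $e_j=1$. Then remove the Poisson variable, at a cost $O(N^{-1/2})$, and let $\delta\to0$.
\end{proof}

For the potential $U=\log\sum_\sigma e^{u(\sigma,yb+x)}$ and $q_0=q_1=q$, we have $\mathcal E+\mathcal B=\cP(y,q,Q-q)$.

\section{The criterion for exactness}\label{AC}

\subsection{The meaning of $\cR$}

Fix a triple satisfying \eqref{sc2}. Given $\omega$, tilt a uniform sign $\sigma$ and a standard Gaussian $x$ by $e^{u(\sigma,\omega+\sqrt vx)}$. Then $\sigma$ has mean $\tanh H$, and
\[
W:=x-\sqrt v\,\psi'(\omega)=\sqrt A\,(\sigma-\tanh H)+\sqrt{1-d}\,g_1 .
\]
The density of $(\sigma,W)$ with respect to counting measure times standard Gaussian measure is $f_H$, where
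\begin{equation}\label{dens}
\log f_H(\sigma,W)=u\big(\sigma,\omega+v\psi'(\omega)+\sqrt vW\big)-\psi(\omega)-\sqrt v\psi'(\omega)W-\tfrac v2\psi'(\omega)^2 .
\end{equation}
Write $f_H(W)=\sum_\sigma f_H(\sigma,W)$.

Let $\Psi(\lambda)$ be the relative entropy of the conditional law of $W_\lambda=\sqrt\lambda W+\sqrt{1-\lambda}g_0$ with respect to the standard Gaussian, averaged over $\omega$. The variable $W_\lambda$ is a Gaussian observation of $\sigma$ with signal-to-noise ratio $\ell=A\lambda/(1-d\lambda)$ and noise variance $1-d\lambda$. By Bayes' rule, the mean posterior variance of $\sigma$ is $\chi(\ell)$. The mutual information is $\frac12\int_0^\ell\chi$ by \cite{GSV}. Since $\E W_\lambda^2=1+\lambda(A\chi-d)$, we obtain
\begin{equation}\label{info}
\Psi(\lambda)+\frac\alpha2\big(\lambda+\log(1-\lambda)\big)=-\frac12\cR(\lambda).
\end{equation}

\begin{lemma}\label{improve}
If \eqref{sc2} holds and $\cR(\lambda)<0$, then $\mathcal E+\mathcal B<\cP(y,q,v)$ for $Q=q+v$, $q_0=q$, $q_1=q+\lambda v$ and $\zeta<1$ close to $1$.
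\end{lemma}
\begin{proof}
We perturb as in \cite{Ton}. At $\zeta=1$ we have $\mathcal E+\mathcal B=\cP$. There the $\zeta$-derivative of the first term of $\mathcal B$ is the mean relative entropy of $W_\lambda+\sqrt{\lambda v}\,\psi'(\omega)$, namely $\Psi(\lambda)+\lambda v\E\psi'(\omega)^2/2$. The derivative of the second term is $\frac\alpha2(\lambda+\log(1-\lambda)-\lambda q/v)$. By \eqref{sc2} and \eqref{info}, the sum is $-\cR(\lambda)/2>0$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{T1}(a)}

We need an elementary case of the concavity at fixed magnetization used in \cite{BM}. For $|m|<1$ let $J(\varsigma^2)=\min_x\{\E\log2\cosh(x+\varsigma g)-xm\}$. At the minimizer let $\pi$ be the law of $x+\varsigma g$ tilted by $\sech^2$. Differentiation gives
\[
J'=\tfrac12\E\sech^2(x+\varsigma g),\qquad J''=J'\,\big(2{\rm Var}_\pi(\tanh)-\E_\pi\sech^2\big).
\]
The Brascamp--Lieb inequality \cite{BL} bounds this variance by $\E_\pi[\sech^4/(2\sech^2+\varsigma^{-2})]<\frac12\E_\pi\sech^2$. So $J$ is strictly concave.

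Mark the quantities of the given solution by $\circ$, and let $(y,q,v)$ be any triple. For $F$ in the span of $\mathcal F$,
\[
1_{\cS_\eps}(\sigma)\le\exp\Big(\sum_iF(b_i)\sigma_i-N\E F(b)\tanh H^\circ+C_F\eps N\Big).
\]
Apply Proposition~\ref{RSB} with $q_0=q_1=q$. Up to $C_F\eps$, the contribution of $(y,Q=q+v)$ to $N^{-1}\log I^g(\cS_\eps,B_R)$ is bounded by $\cP(y,q,v)$ with $\E\log2\cosh H$ replaced by
\[
\E\log2\cosh(H+F(b))-\E F(b)\tanh H^\circ .
\]
Take $F=(h^\circ-h)b+F_0$. Minimize over constants $F_0$ in regime (L), and separately for each value of $b$ in regime (F). By the concavity of $J$, the result is at most
\[
\E\log2\cosh H^\circ+(h-h^\circ)\mu^\circ+\tfrac12\big(s^2-(s^\circ)^2\big)\chi^\circ,
\]
with strict inequality if $s\ne s^\circ$. Our bound thus becomes
\[
\Xi(y,q,v)={\rm const}-\frac\kappa2\Big(y-\frac{c\mu^\circ}\kappa\Big)^2+\frac{s^2}2\big(\chi^\circ-a(v)\big)+j(v),
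\]
which equals $\cP^\circ$ at the solution. Here
\begin{gather*}
a(v)=\frac{T-\alpha}A=\frac D\beta\Big(\theta(1-\alpha)+(1-\theta)D-\frac\alpha{\beta v}\Big),\\
2j(v)=\frac{(c\mu^\circ)^2}\kappa+\frac{\beta^2v}D-\log D-\beta(1-\theta)v+\alpha\log v .
\end{gather*}
By \eqref{sc1}, $a(v^\circ)=\chi^\circ>0$.

If $Q\ge v^\circ$, choose $v=v^\circ$. The bound is then at most $\cP^\circ$, and it is strictly smaller unless $(y,Q)=(y^\circ,q^\circ+v^\circ)$.

If $Q<v^\circ$, choose $q=0$ and $v=Q$. The function $a$ is the product of a positive nondecreasing function and an increasing one. Hence $a(v)<\chi^\circ\le1-(\mu^\circ)^2$ for $v<v^\circ$, the last step being Cauchy--Schwarz. For such $v$,
\[
2vj'(v)=A\Big(1-a(v)-(\mu^\circ)^2\big(1-(1-d/T)^2\big)\Big)>0.
\]
So the bound is again strictly smaller than $\cP^\circ$.

If $\cR$ takes a negative value, Lemma~\ref{improve}, with $F=0$, gives a strict inequality at the remaining point too. A finite covering of the range of $(y,Q)$ involves finitely many $F$, so the errors $C_F\eps$ vanish with $\eps$. Lemma~\ref{univ} now gives both upper bounds in Theorem~\ref{T1}(a).

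\subsection{The lower bound in Theorem~\ref{T1}(a)}

By Lemma~\ref{univ}, the next statement completes the proof of part (a).

\begin{prop}\label{low}
Let a triple satisfy \eqref{sc2} and $\cR\ge0$. Let $B$ be the set of $z$ for which $(z_1,|z|^2-z_1^2)$ lies in a given bounded neighbourhood of $(y,q+v)$. Then $\liminf N^{-1}\log I^g(\cS_\eps,B)\ge\cP(y,q,v)$ for every $\eps>0$.
\end{prop}

We condition on an iteration, following Bolthausen \cite{Bol} (see also \cite{FW}). In place of a second moment we bound a relative entropy, by fixing the overlap with a planted vector as El Alaoui and Krzakala do \cite{EK}.

\begin{proof}
\emph{Step 1: the centre of the state.} Fix $\delta>0$ and suppose first that $q>0$. Start from $\omega_i^0=yb_i+\sqrt qg_i$ and $z^0=0$, and iterate
\[
\phi^k=\psi'(\omega^k),\quad
z^{k+1}=\frac vK\Big(X'^\top\phi^k-z^k\sum_i\psi''(\omega_i^k)\Big),\quad
\omega^{k+1}=yb+X'z^{k+1}-v\phi^k .
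\]
The function $\psi'$ is Lipschitz. By state evolution \cite{BaM,BMN} and \eqref{sc2}, for each $k\ge1$ we have $|z^k|^2\to q$, and the empirical law of $(b_i,\omega_i^{k-1},\omega_i^k)$ converges in $W_2$ to that of $(b,yb+G,yb+G')$. Here $G,G'$ are centred Gaussians independent of $b$, with variance $q$ and covariance $r_k$, where
\[
r_1=0,\qquad r_{k+1}=\Theta(r_k):=\frac{v^2}\alpha\E\psi'(yb+G)\psi'(yb+G').
\]
By the Hermite expansion, $\Theta$ is nonnegative, increasing and strictly convex on $[0,q]$. Also $\Theta(q)=q$, and $\Theta'(q)\le1$ because $v\psi''(\omega)=AS-d$ and $\cR\ge0$ implies \eqref{AT}. Hence $r_k\uparrow q$. Fix $k$ such that $|\phi^k-\phi^{k-1}|\le\delta\sqrt N$ w.h.p.

Let $E$ be the orthogonal complement of $z^1,\dots,z^k$, and let $\Pi$ project onto the orthogonal complement of $\phi^0,\dots,\phi^{k-1}$. Condition on $b$, $\omega^0$, the vectors $X'z^j$ with $j\le k$, and the vectors $X'^\top\phi^j$ with $j<k$. The last ones are orthogonal to $E$. So $X'=\Pi\tilde X$ on $E$, where $\tilde X$ is a standard Gaussian map independent of the conditioning. For a unit vector $n\in E$ and $z(n)=(y,z^k+\sqrt vn)$,
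\begin{equation}\label{band}
Xz(n)=\omega^k+v\phi^{k-1}+\sqrt v\,\Pi\tilde Xn .
\end{equation}
If $q=0$, then \eqref{sc2} says that $\psi'(yb_i)=0$, and \eqref{band} holds with $z^k=0$, $\phi^{k-1}=0$ and no conditioning beyond $b$.

Draw $N$ independent copies $(\hat b_i,\hat\omega_i)$ of $(b,\omega)$. Relabel them so that they lie within Euclidean distance $o(\sqrt N)$ of $(b_i,\omega_i^k)$, and put $H_i=c\hat\omega_i$.

\emph{Step 2: planting.} Define a law $\hat{\mathbb P}$ by changing only the conditional law of $\tilde X$. Pick a uniform unit vector $n^*\in E$ and independent pairs $(\sigma_i^*,W_i)$ with densities $f_{H_i}$. Set $\tilde Xn^*=W$, and keep $\tilde X$ standard Gaussian on the complement of $n^*$. Then
\[
L=\frac{d\hat{\mathbb P}}{d\mathbb P}=\int\prod_if_{H_i}\big((\tilde Xn)_i\big)\,dn .
\]
We claim that $\hat\E\log L=o(N)$. This quantity is unaffected by the relabelling, so we may take the $(H_i,W_i)$ i.i.d. The overlap $\lambda=n\cdot n^*$ has density $(1-\lambda^2)^{\alpha N/2}e^{o(N)}$, locally uniformly in $(-1,1)$. At fixed $\lambda$ we have a perceptron with $Q=1-\lambda^2$ and the admissible potential $\log f_H(\lambda W+x)$. Apply Proposition~\ref{RSB} with $q_0=q_1=|\lambda|-\lambda^2$. The exponential rate at $\lambda$ is at most
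\[
\E\log\E_{g_2}f_H\big(\lambda W+\sqrt{|\lambda|-\lambda^2}\,g_0+\sqrt{1-|\lambda|}\,g_2\big)+\frac\alpha2\big(|\lambda|+\log(1-|\lambda|)\big).
\]
The inner expectation is the density of $W_{|\lambda|}$ relative to the Gaussian, evaluated at a copy of ${\rm sign}(\lambda)W_{|\lambda|}$. So the first term equals $\Psi(\lambda)$ for $\lambda\ge0$, and it is at most $\Psi(|\lambda|)$ for $\lambda<0$ by Gibbs' inequality. By \eqref{info} the rate is at most $-\cR(|\lambda|)/2\le0$.

The integrand of $L$ is at most $\exp C(N+\sqrt N\|\tilde X\|)$. So neighbourhoods of $\lambda=\pm1$ are negligible and $(\log L)_+/N$ is uniformly integrable. Since $|(\log f_H)'(x)|\le C(1+|x|)$, a finite covering in $\lambda$ gives $\hat\E\log L\le o(N)$. Relative entropy is nonnegative, so the claim follows.

\emph{Step 3: the planted partition function.} Call $(\sigma,n)$ good if $\sigma\in\cS_\eps$ and $x=\tilde Xn$ satisfies
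\[
|x|\le C\sqrt N,\qquad|x-\Pi x|\le\delta\sqrt N,\qquad\Big|\sum_i\psi'(\hat\omega_i)x_i\Big|\le\delta N .
\]
The $W_i$ are conditionally independent and centred, and $1-\Pi$ has rank at most $k$. So $(\sigma^*,n^*)$ is good w.h.p. Its posterior law is proportional to $\prod_if_{H_i}(\sigma_i,(\tilde Xn)_i)\,dn$. Hence good pairs carry at least half of $L$, w.h.p.\ under $\hat{\mathbb P}$. Moreover $\hat{\mathbb P}(L<1/4\,|\,b)\le1/4$.

For a good pair, \eqref{dens}, \eqref{band} and \eqref{sc2} give
\[
\sum_iu\big(\sigma_i,(Xz(n))_i\big)\ge\sum_i\log f_{H_i}\big(\sigma_i,(\tilde Xn)_i\big)+N\Big(\E\psi(\omega)+\frac{\alpha q}{2v}-C\delta\Big).
\]
Thicken the sphere $\{z(n)\}$ by $\delta$ in the radial direction and in the at most $k+1$ missing directions. For small $\delta$ the result lies in $B$. The bound $\|X\|\le C\sqrt N$ still holds w.h.p., since planting is a perturbation of rank one. Integrating, we find that, for $b$ in a set of probability tending to one, the event
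\[
\Omega=\big\{\log I^g(\cS_\eps,B)\ge N(\cP-C\delta),\ \|X\|\le C\sqrt N\big\}
\]
has $\hat{\mathbb P}(\Omega|b)\ge1/2$.

\emph{Step 4: removing the planting.} By Step 2, the relative entropy given $b$ is $o(N)$ in probability. The entropy inequality then gives $\mathbb P(\Omega|b)\ge e^{-o(N)}$. On the convex set $\{\|X\|\le C\sqrt N\}$, the function $\log I^g$ is $C\sqrt N$-Lipschitz in $X'$. A Lipschitz extension of it deviates from its conditional mean by $\delta N$ with probability at most $2e^{-\delta^2N/C}$. So that mean is at least $N(\cP-C\delta)$, and the same bound holds for $\log I^g$ w.h.p., with a larger $C$. Let $\delta\to0$.
\end{proof}

\subsection{The full pressure: Theorem~\ref{T1}(b)}

Optimal triples exist. Indeed, $\cP\to+\infty$ as $q\uparrow Q$, so the minimum is attained. Choose $v_0$ with $\kappa(v_0)v_0>\alpha$. The trial $v=\min(Q,v_0)$ shows that $\min_q\cP\to-\infty$ as $y^2+Q\to\infty$ or $Q\to0$, and this function is upper semicontinuous. By \eqref{dq}, every minimizer in $q$ satisfies \eqref{sc2}, also when $q=0$.

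The variables $N^{-1}\log Z$ are uniformly integrable. So if an optimal triple has $\cR\ge0$, Proposition~\ref{low} and Lemma~\ref{univ} give $\liminf\cA_N\ge\ARS$.

Next we show that
\begin{equation}\label{full}
\limsup\cA_N\le\max_{y,Q}\ \inf_{q_0,q_1,\zeta}(\mathcal E+\mathcal B)\le\ARS,
\end{equation}
following the treatment of mixtures in \cite{Hop}. Restrict to $|z|\le R$, as before. At most $k=\lceil R^2/\eps^2\rceil$ coordinates of $z$ exceed $\eps$ in absolute value. There are at most $K^k$ choices of $k$ positions containing them, and the values $\mathbf y\in\mathbb R^k$ at these positions can be taken in a finite net. By concentration it suffices to bound the expected logarithm for one such choice.

Apply Lemma~\ref{row}(iii) to the other columns, with the scalar $\tau_i=\sum_{\nu\le k}\mathbf y_\nu X_{i\nu}$. The error $o_\eps(1)$ is uniform in $k$. After coupling $\tau_i$ to its limit, Proposition~\ref{RSB} applies with the shift
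\[
\tau=\big(\mathbf y\cdot\xi+\sqrt\rho\,|\mathbf y|g'\big)/\sqrt{1+\rho},\qquad\xi\text{ uniform in }\{\pm1\}^k .
\]
The first term of $\mathcal B$ is $\E\Phi(\mathbf y\cdot\xi/\sqrt{1+\rho})$, where $\Phi$ is a Gaussian smoothing of
\[
\Phi_1(x)=\zeta^{-1}\log\E\exp\zeta\psi_{Q-q_1}(x+\sqrt{q_1-q_0}g).
\]
By the GHS inequality of \cite{EMN}, $\log\int e^{xx'-V(x')}dx'$ has a nonpositive third derivative for $x\ge0$ whenever $V$ is even and confining and $V'$ is convex on $[0,\infty)$. Since $\tanh$ is concave on $[0,\infty)$, we get $\Phi_1'''\le0$ there. Gaussian smoothing preserves this property of the odd function $\Phi_1'''$. So $\Phi'(x)/x$ decreases, which means that $\Phi$ is concave in $x^2$. By Jensen's inequality, the bound can only increase if $\mathbf y$ is replaced by $(|\mathbf y|,0,\dots,0)$. This proves \eqref{full}.

If $\limsup\cA_N=\ARS$, take a maximizer $(y,Q)$ in \eqref{full} and a minimizer $q$ of $\cP(y,q,Q-q)$. The resulting triple is optimal, and Lemma~\ref{improve} forces $\cR\ge0$.

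It remains to see that an optimal triple with $\cR\ge0$ is a solution. Let $F_N(x)$, for $x=(y,\sqrt Q)$, be $\mathcal E$ plus $N^{-1}\log\int\sum_\sigma e^{\sum_iu}dn$ in the Gaussian model. Near the optimum its Hessian is at least $-C$ w.h.p. Put $\tilde\cP(x)=\cP(y,q,Q-q)$, with $q$ frozen. Propositions~\ref{RSB} and~\ref{low} give, for small $x'$,
\[
\tilde\cP(x+x')+\ARS\ge F_N(x+x')+F_N(x-x')-o(1)\ge2\ARS-C|x'|^2-o(1).
\]
Hence $\partial_y\cP=\partial_v\cP=0$, and \eqref{sc2} gives $\partial_q\cP=0$. \qed

\section{The de Almeida--Thouless line}\label{AD}

Put $\Lambda=\alpha-d^2+2dA\chi$, so that \eqref{AT} reads $A^2\E S^2\le\Lambda$. With $\tau=\lambda/(1-d\lambda)$,
\begin{equation}\label{G}
\cR'(\lambda)=G(\tau):=A\big((1+d\tau)^2\chi(A\tau)-\chi\big)-d^2\tau+\frac{\alpha\tau}{1-(1-d)\tau}.
\end{equation}
From $(\sech^k)''=k^2\sech^k-k(k+1)\sech^{k+2}$ we get
\begin{equation}\label{chi}
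\chi'(\ell)=-e^{-\ell/2}\E\big[\sech H\sech^3(H+\sqrt\ell g_0)\big],\qquad\chi''(0)=\E(6S^3-4S^2).
\end{equation}
Under \eqref{sc1}, expanding the square shows that \eqref{sc2} is equivalent to
\begin{equation}\label{Ls}
\Lambda s^2=A^2\E\tanh^2H-d(2T-d)h^2 .
\end{equation}
In regime (L), $H$ is Gaussian with mean $h_0=h/\sqrt{1+\rho}$ and variance $\varsigma^2=s^2+\rho h_0^2$, and $\mu=(m+\rho h_0\chi)/\sqrt{1+\rho}$.

The distinction between $h_0\le\varsigma^2$ and $h_0>\varsigma^2$, and the weight $\cosh(px)/\cosh x$ below, appear in \cite{Lop}. There $\chi(\ell)$ is shown to lie above its tangent at zero. To handle the factor $(1+d\tau)^2$, which is due to sleep, we prove log-convexity.

\begin{lemma}\label{logc}
We always have $\chi(\ell)\ge\chi e^{-\ell}$. If $0<h_0\le\varsigma^2$, then $\chi(\ell)\ge\chi\exp(-\ell\,\E S^2/\chi)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{chi}. For the second put $p=h_0/\varsigma^2$. The symmetrized density of $H$, divided by $\cosh x$, is proportional to $f(x)=e^{-x^2/2\varsigma^2}\cosh(px)/\cosh x$. For $0\le p<1$,
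\[
\int e^{ikx}\frac{\cosh px}{\cosh x}\,dx=\frac{2\pi\cos(\pi p/2)\cosh(\pi k/2)}{\cosh\pi k+\cos\pi p}>0 .
\]
So $f$ and $\sech$ have positive Fourier transforms; for $p=1$ the function $f$ is Gaussian. By Parseval's identity, $\chi(\ell)$ is a positive mixture of the exponentials $e^{-\ell(1+k^2)/2}$. It is therefore log-convex, and $\chi'(0)=-\E S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(a)]
By Theorem~\ref{T1} it suffices to show that \eqref{AT} implies $G\ge0$. Put $w=h\chi/\mu$. By \eqref{sc1}, $A\chi=Tw$ and $\alpha=T(1-w)$.

\emph{Step 1: $w\le w_*$.} The logistic law is a scale mixture of Gaussians \cite{AM}. So there is a random $\varrho\ge\varsigma$, whose law does not depend on $h_0$, such that
\begin{equation}\label{mix}
\E\tanh(h_0+\varsigma g)=\E\erf\big(h_0/(\sqrt2\varrho)\big).
\end{equation}
The function $\sqrt{2/\pi}\,xe^{-x^2/2}$ is concave as a function of $\erf(x/\sqrt2)$ for $x\ge0$, its slope being $1-x^2$. Differentiate \eqref{mix} in $h_0$ and apply Jensen's inequality. With $m=\erf(x/\sqrt2)$ we obtain
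\[
w_0:=\frac{h_0\chi}m\le\sqrt{\frac2\pi}\,\frac{xe^{-x^2/2}}m<1 .
\]
Formula \eqref{mix} also gives $x\varsigma\le h_0$, so $\rho\le\varsigma^2/h_0^2\le x^{-2}$. Now $w=(1+\rho)w_0/(1+\rho w_0)$ increases with $w_0$ and with $\rho$. Inserting the two bounds gives $w\le w_*<1$. Since $k_*\ge2$, the function $(1-2w)_++wk_*$ is nondecreasing and at least one. The hypothesis thus implies
\begin{equation}\label{hyp}
(1-w)^2/\alpha\ge(1-2w)_++wk_*\ge1 .
\end{equation}

\emph{Step 2: there is $B$ with $\chi(\ell)\ge\chi e^{-B\ell}$ and $A^2\chi B\le\Lambda$.} If $h_0\le\varsigma^2$, take $B=\E S^2/\chi$ and use \eqref{AT}. If $h_0>\varsigma^2$, take $B=1$. In this case $\rho h_0\le1$ and $1-m\le\E e^{-H}\le e^{-h_0/2}$, so $h/\mu\le(1+h_0)/m\le k_*$. As $0\le d/T\le1$, \eqref{hyp} gives
\[
\frac\Lambda{T^2}=\frac{(1-w)^2}\alpha-\frac{d^2}{T^2}+2w\frac dT\ge\frac{(1-w)^2}\alpha-(1-2w)_+\ge\frac{wh}\mu=\frac{A^2\chi}{T^2}.
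\]

\emph{Step 3: conclusion.} From $e^x\ge1+x$ and $\log(1+x)\ge x-x^2/2$ we have $(1+d\tau)^2e^{-AB\tau}\ge1+(2d-AB)\tau-d^2\tau^2$. Inserting this in \eqref{G},
\[
G(\tau)\ge(\Lambda-A^2\chi B)\,\tau+T\big((1-w)(1-d)-wd^2\big)\tau^2 .
\]
By \eqref{hyp}, $d\le T=\alpha/(1-w)\le1-w$. Hence $(1-w)(1-d)\ge dw\ge wd^2$, and $G\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(b)]
We prescribe the law of $H$ and then solve for the parameters. Let $h_0=p\varsigma^2$ with $p=7/4$ and $\varsigma\to\infty$. Let $\epsilon$ be the density of $H$ at zero, so that $\log(1/\epsilon)\asymp\varsigma^2$. By dominated convergence, $\E f(H)\sim\epsilon\int f(x)e^{px}dx$ for $f=1-\tanh$ and for $f=\sech^{2k}$. So $1-m$, $\chi$ and $\E S^2$ are of order $\epsilon$. Two integrations by parts give $\E S^3/\E S^2\to(16-p^2)/20<2/3$. By \eqref{chi}, $\chi''(0)\le-\epsilon/C$.

For $0\le\rho\le2\varsigma^2\E S^2$ put $h=h_0\sqrt{1+\rho}$ and $s^2=\varsigma^2-\rho h_0^2\sim\varsigma^2$. The law of $H$ does not depend on $\rho$, and
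\[
\Upsilon:=\frac{\E\tanh^2H-\mu^2}{s^2\E S^2}=\frac{\rho(1+o(1))+O(\epsilon)}{\varsigma^2\E S^2}.
\]
Thus $\Upsilon$ goes from $o(1)$ to $2+o(1)$ on this interval. Let $\rho$ be the largest point at which $\Upsilon=1$. With $w=h\chi/\mu$ and $c=h/\mu$, define
\[
d=\frac{1-w}{1-2w+c^2\Upsilon\E S^2},\qquad\alpha=d(1-w),\qquad\beta=\frac c{1-d},\qquad(y,q,v)=\Big(\frac hc,\frac{s^2}{c^2},\frac dc\Big).
\]
Since $w\asymp\varsigma^2\epsilon$ and $c\asymp\varsigma^2$, we have $0<d<1$ and
\[
1-d\asymp1-\alpha\asymp\varsigma^4\epsilon\asymp(1-m)\log^2(1-m).
\]
For $\theta=1$ these values give $T=d$, $A=cd$ and $\Lambda=A^2\Upsilon\E S^2$. So \eqref{sc1} and \eqref{Ls} hold, and the triple is a solution. As $\Upsilon=1$, we have $G(0)=G'(0)=0$, while
\[
G''(0)=A^3\chi''(0)-4dA^2\E S^2+2d^2A\chi+2\alpha(1-d)\le-\varsigma^6\epsilon/C+C\varsigma^4\epsilon<0 .
\]
Hence $\cR$ takes negative values. This persists if $\rho$ is increased slightly. Then $\Upsilon>1$, so \eqref{AT} is strict.
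\end{proof}

\section{Low temperature and small load}\label{AE}

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
By Theorem~\ref{T1} it suffices to exclude a sequence of solutions with $\cR\ge0$ and $\beta\to\infty$. Since $\chi(\ell)\le e^{-\ell/2}$,
\[
\cR(d)\le3+\log2-(1-\alpha)\log D,\qquad\cR(1/2)\le2+\log2-A\chi/2 .
\]
So $D$, $T$ and $\Lambda$ are bounded, and $c\to\infty$. From $c\le\kappa\le cD$ we get $\alpha/D\le cv\le T$ and $|y|\le|\mu|\le1$. From $A\chi=T-\alpha\ge(d-\alpha)_+$ we get $\Lambda\ge\alpha(1-\alpha)$. Then \eqref{Ls} gives $q\le(cv)^2/\Lambda\le C$. Pass to a subsequence along which $y\to y_\infty$ and $q$ converges.

By \eqref{AT}, $c^2\E S^2$ is bounded. If $q$ had a positive limit, the density of $\omega$ near zero would be bounded below, and $c^2\E S^2\ge c/C$. Hence $q\to0$, and \eqref{sc2} shows that $\tanh H\to\theta y_\infty b$ in $L^2$. On the event $y_\infty b=0$ we then have $S\to1$, so this event is null. Outside it $|\tanh H|\to1$, so $\theta|y_\infty b|=1$ almost surely. Since $\E b^2=1$ and $|y_\infty|\le1$, this forces $\theta=1$ and $|b|=1$.
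\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b)]
In regime (F), noiseless data make $X$ a matrix of uniform signs, exactly as for $r=1$, and $\cP,\cR$ depend only on $|b|$. So we may work in regime (L) with $b=1$. Up to a constant that does not depend on $(y,v)$,
\[
\cP(y,0,v)=\Big[\log2\cosh(cy)-\frac c2(1+y^2)\Big]+\frac12\big[\alpha\log(D-1)-\log D\big].
\]
The maximum over $y$ of the first bracket lies in $[0,\log2]$. The second bracket tends to $-\infty$ as $D\to1$ or $D\to\infty$. So the maximum is attained, with $D$ bounded in terms of $\alpha$ only. For large $\beta$ we can take it at $y=\tanh(cy)>0$, and $m=y\to1$ as $\beta\to\infty$.

Equation \eqref{sc2} holds with $q=0$, so this point is a solution. Here $AS-d=A\chi-T=-\alpha$, so \eqref{AT} holds. By Theorem~\ref{T2}(a), $\cR\ge0$ for large $\beta$. Theorem~\ref{T1} now gives
\[
\ARS\le\cP(y,0,v)\le\liminf\cA_N\le\limsup\cA_N\le\ARS .\qedhere
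\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
In this proof, constants depend only on $\rho$ and $\beta_0$.

\emph{Step 1: location of the optimum.} Put
\[
f_\beta(y,Q)=\beta^{-1}\E\log2\cosh\beta(yb+\sqrt Qg)-(y^2+Q)/2,
\]
which extends continuously to $\beta=\infty$. We have $\mathfrak d\le0$ by Jensen's inequality. The trial $v=\min(Q,\sqrt\alpha/\beta)$ therefore gives
\[
\beta^{-1}\min_q\cP\le f_\beta(y,Q)+C\sqrt\alpha\,(1+y^2+Q).
\]
On the other hand, $\frac\beta{2N}\sigma\cdot X\cK X^\top\sigma$ is the maximum over $z$ of the exponent in Lemma~\ref{HS}. Taking $z=(y,0,\dots,0)$ and using \eqref{full}, we get $\ARS\ge\beta\max_yf_\beta(y,0)$.

By \eqref{mix}, $x\mapsto\beta^{-1}\E\log\cosh\beta(x+\varsigma g)$ is strictly concave in $x^2$ for $\varsigma>0$, also at $\beta=\infty$. Write $yb+\sqrt Qg$, in law, as $(y+\sqrt Qg_0)/\sqrt{1+\rho}+\varsigma g$ with $\varsigma^2=\rho(y^2+Q)/(1+\rho)$. Jensen's inequality gives $f_\beta(y,Q)<f_\beta(\sqrt{y^2+Q},0)$ for $Q>0$. For $\beta>1$ the origin is not a maximizer either. By compactness of $[\beta_0,\infty]$, every optimal triple has $1/C\le|y|\le C$ and $Q\le1$ once $\alpha$ is small. By symmetry take $y>0$.

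\emph{Step 2: optimal triples are solutions.} For such $(y,Q)$ and any $q$, we have $c\ge1/2$, and $\omega$ is Gaussian with mean and variance in $[1/C,C]$. Hence $c^2\E S^2\asymp c$. By compactness in $c\in[1/2,\infty]$, also $\E(\tanh H-\theta\omega)^2\ge1/C$ and $1/C\le m\le1-1/C$.

At any $q$ satisfying \eqref{sc2} it follows that $(cv)^2\le C\alpha q$, $d\le C\sqrt\alpha$ and $\E(AS-d)^2\le C\alpha qc$. Differentiate \eqref{dq} at fixed $Q$, using $2\partial_v\psi=\psi''+\psi'^2$ and $1+v\psi''\ge1-d\ge1/2$. This gives
\begin{align*}
2v^2(\partial_q-\partial_v)^2\cP&=\alpha-\E(AS-d)^2+2v\,\E\big[\psi'(\omega)^2(1+v\psi''(\omega))\big]\\
&\ge\alpha+\alpha qc\Big(\frac1{cv}-C\Big)>0
\end{align*}
for small $\alpha$. So every critical point in $q$ is a strict local minimum, and the minimizer is unique. By the envelope theorem, every optimal triple is a solution.

\emph{Step 3: conclusion.} Since $m$ stays in a compact subset of $(0,1)$, we have $\alpha\le\alpha_*(m)$ for small $\alpha$. Theorems~\ref{T1} and~\ref{T2}(a) give the equivalence. Finally $T=\alpha/(1-w)\asymp\alpha$, because $w\le w_*$. So $cv\asymp\alpha$ and $c\asymp\beta$, and
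\[
\alpha^2(\beta/C-C)\le\E(AS-d)^2\le C\alpha^2\beta .
\]
Comparing with \eqref{AT} gives the two ranges of $\beta$.
\end{proof}

\end{document}
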